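\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Null}{\mathcal{N}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rec}{\mathrm{recall}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Query Encoders Can Be Hard on Every Index,\\ and Harder Than Learning Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wikum, Mishra, Saberi and Wagner (2026) built a retrieval task on $P$-bit queries in which a small one-hidden-layer ReLU encoder has perfect recall, yet beating random retrieval takes $2^{\Omega(P)}$ statistical queries. Their task uses a special index and uniform queries, and Gaussian elimination solves it from individual samples.

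We raise the lower bound to $2^{(1/2-o(1))P\log_2P}$ and prove that it is optimal for encoders of polynomial weight. When the tolerance $\tau$ is negligible but not exponentially small, the number of statistical queries needed is
\[
\Bigl((1+o(1))\,\frac{\pi P}{4e\ln(1/\tau)}\Bigr)^{P/2}.
\]
The lower bound holds on every frozen index. It remains $2^{\omega(P)}$ for queries with only $\omega(\log P)$ keywords, and it is superpolynomial for every query distribution of min-entropy $\omega(\log P)$. Assuming the hardness of learning with errors, the same tasks also defeat all polynomial-time learners, for uniform queries and for queries from any autoregressive model that steadily produces entropy.
\end{abstract}

\section{Introduction}

A vector retrieval system stores its documents in a \emph{frozen index} and trains a \emph{query encoder} to place each query close to the documents that answer it. \citet{wikum} observed that trained encoders recover much less than their indices allow, and proposed computational hardness as one explanation. Their main result (Theorem 4.2) concerns uniform queries in $\{0,1\}^P$ and documents at the vertices of a hypercube. A polynomial-size one-hidden-layer ReLU network retrieves perfectly, but a statistical query (SQ) learner needs $2^{\Omega(P)}$ calls to its oracle to beat random retrieval. Two features limit what this theorem explains:
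\begin{itemize}
\item The \textbf{index and query distribution} are chosen for the proof. In an application they are given, and queries are short and far from uniform.
\item The \textbf{source of hardness} is parity. The task can be solved with about $2^P$ statistical queries, and in time $O(P^3)$ from individual samples, as the authors point out.
\end{itemize}
How hard can learning a perfect shallow encoder be? Does the difficulty persist when the index, the queries or the learner change? We address both questions with one family of tasks. Each keyword receives a secret angle, and the sum of the angles in a query selects its gold set.

Our first contribution determines the SQ complexity of the problem. In the setting of \citet{wikum}, for every inverse-polynomial tolerance and advantage, we show that $2^{(1/2-o(1))P\log_2P}$ statistical queries are necessary (Theorem~\ref{thm:main}). This far exceeds the size $2^P$ of the input space. At small enough inverse-polynomial tolerance, a matching number suffices to learn any encoder of polynomial weight to near-perfect recall (Theorem~\ref{thm:upper}). At negligible tolerance the two bounds agree even in the constant $\pi/(4e)$ in the base.

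Our second contribution removes the dependence on a designed index and query distribution. Theorem~\ref{thm:main} applies to any index and any polynomially long list of gold sets that the index can retrieve, with any prescribed frequencies. It gives a bound for every query distribution, with optimal dependence on its min-entropy. It is also sharp for short queries. For example, on the hypercube index, queries with $\log^2P$ keywords and an encoder with $O(\log^3P)$ hidden units already force $2^{\Omega(P\log\log P)}$ statistical queries. The earlier construction uses about $P/2$ keywords and $\Theta(P\log P)$ units. Section~\ref{sec:sq} contains these results.

Our third contribution goes outside the SQ model. Under the learning with errors (LWE) assumption with polynomial parameters, no polynomial-time learner gains an inverse-polynomial advantage on our tasks, even from individual noise-free samples (Theorem~\ref{thm:lwe}). This holds on every index, whenever queries can be generated in polynomially many consecutive pieces, each unpredictable given the earlier ones. Section~\ref{sec:lwe} gives the reduction.

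\subsection{Related work}

\noindent\textbf{Limits of vector retrieval.}
\citet{weller} and \citet{bangachev} study the embedding dimension needed to make prescribed gold sets retrievable. We follow \citet{wikum} in taking retrievability for granted and asking about learning. The retrieval model and the language of intents are theirs.

\medskip\noindent\textbf{SQ lower bounds.}
The classical bounds of \citet{kearns} and \citet{blum} use orthogonal families, as do \citet{wikum}. Such a family cannot be larger than the sample space, which here has size $2^P\poly(P)$. We use concentration over a random target instead, an approach found in \citet{fpv} and \citet{feldman}. Periodic functions of a linear form were used for SQ lower bounds against shallow networks on log-concave inputs by \citet{svwx}. Our lower bound controls the high moments of an arbitrary statistical query by the additive energy of the query distribution. For general distributions we then apply a sharp energy inequality due to \citet{kanetao}, \citet{dedios} and \citet{kovac}; see also \citet{cks}. Our learner combines Fourier expansions of networks \citep{barron}, random features \citep{rahimi} and boosting as gradient descent \citep{mason}. The additional step is a sharp estimate of the fraction of useful frequencies.

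\medskip\noindent\textbf{Cryptographic hardness.}
\citet{ks}, \citet{dv}, \citet{tiegel} and \citet{vardi} prove hardness of learning shallow models under input distributions suited to their reductions. \citet{szb} treat noisy periodic neurons on Gaussian inputs. For noise-free networks with two hidden layers, \citet{cgkm} treat Gaussian inputs using learning with rounding, and \citet{qian} treats a uniform grid using worst-case lattice problems. Our labels are rounded linear forms as in \citet{bpr}, and we let the noise rate depend on the sample size as in \citet{bgmrr}. For uniform queries, Theorem~\ref{thm:lwe} is essentially a combination of these ideas with the non-uniform LWE of \citet{blmr} and the weight reduction of \citet{ghr}. Its added content is that the index and the query source are given in advance. For the latter we adapt rejection sampling from steganography \citep{hopper}.

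\section{Preliminaries}

\noindent\textbf{Single-vector retrieval.}
An index consists of vectors $x_1,\dots,x_n\in\R^d$, scaled so that $\|x_i\|_2\le1$. Fix $1\le k<n$. A task consists of a distribution $\Q$ on $\{0,1\}^P$ and a gold set $G(q)\subset[n]$ of size $k$ for each query $q$. A retrieval rule $R$ returns $k$ documents per query. Its recall is $\E_{q\sim\Q}[\rec(R(q),G(q))]$, where $\rec(S,G)=|S\cap G|/k$. An encoder $E:\{0,1\}^P\to\R^d$ returns the $k$ documents with the largest scores $\ip{E(q)}{x_i}$.

With $\sigma(u)=\max\{u,0\}$, a one-hidden-layer network of width $m$ has the form
\[
E(q)=\sum_{j=1}^m u_j\,\sigma(\ip{a_j}{q}+b_j),\qquad u_j\in\R^d.
\]
Its \emph{weight} is $\sum_j\|u_j\|_2(\|a_j\|_1+|b_j|)$. A task is \emph{$W$-realizable} if some network of weight at most $W$ scores every gold document at least $1$ above every other document, on every query.

\medskip\noindent\textbf{The SQ learning model.}
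The learner submits functions $\varphi(q,G)\in[-1,1]$, adaptively and with unlimited computation. An oracle of tolerance $\tau$ answers each with any number within $\tau$ of $\E_{q\sim\Q}[\varphi(q,G(q))]$. The learner's guarantee must hold for every such oracle.

\medskip\noindent\textbf{Notation.}
We write $\chi(z)=e^{2\pi\mathrm{i}z}$. A distribution has min-entropy at least $h$ if no outcome has probability above $2^{-h}$. All parameters may depend on $P$, and asymptotic notation refers to $P\to\infty$.

\section{Optimal Barriers in the SQ Model}\label{sec:sq}

We define the tasks, show that small networks solve them, and then prove the lower and upper bounds. Three technical proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Retrieval construction}

\noindent\textbf{Query model.}
The distribution $\Q$ is arbitrary. Two cases receive sharp bounds:
\begin{itemize}
\item $\Q_{\mathrm{all}}$ is uniform on $\{0,1\}^P$. Here we put $p=1/2$.
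\item $\Q_t$ is uniform on the queries with exactly $t$ ones, where $1\le t\le P/2$. Here we put $p=t/P$.
\end{itemize}
In both cases let $V=Pp(1-p)$. Every query in the support satisfies $\sum_i(q_i-p)^2=V$.

\medskip\noindent\textbf{Document corpus.}
The index is also arbitrary. A \emph{gold profile} with margin $\gamma>0$ is a distribution $\mu$ whose support consists of $k$-sets $G_1,\dots,G_K$ that the index can retrieve. That is, for each $j$ there is a unit vector $v_j$ with $\ip{v_j}{x_i-x_{i'}}\ge\gamma$ for all $i\in G_j$ and $i'\notin G_j$. The \emph{baseline} is the best recall available without reading the query,
\[
\beta=\max_{|S|=k}\E_{G\sim\mu}[\rec(S,G)].
\]
It equals $k/n$ when all documents are equally likely to be gold. For instance, any index of distinct unit vectors admits the uniform profile on singletons, with $\beta=1/n$. The setting of \citet{wikum} has $d=\Theta(\log P)$, the index $\{\pm d^{-1/2}\}^d$, and the uniform profile on Hamming balls of a fixed radius. There $K=n=2^d$, $\gamma=2/d$ and $\beta=k/n$.

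\medskip\noindent\textbf{Training distribution.}
Choose $0=z_1<\dots<z_{K+1}=1$ with $z_{j+1}-z_j=\mu(G_j)$. Let $\Gamma(z)=G_j$ when $z\bmod1\in[z_j,z_{j+1})$. An \emph{intent} is a pair $\theta=(w,b)\in[0,1)^P\times[0,1)$, and it assigns the gold sets
\[
G_\theta(q)=\Gamma(\ip{w}{q}+b).
\]
Training pairs $(q,G_\theta(q))$ with $q\sim\Q$ have distribution $D_\theta$. Success probabilities in our lower bounds are taken over a uniform $\theta$ as well as the learner's randomness. In particular, the bounds cover learners that succeed for every intent.

\subsection{Perfect geometric realizability}

\begin{lemma}\label{lem:realize}
For every index, gold profile and intent, the following hold.
\begin{enumerate}
\item[(a)] For each $t\le P$, a one-hidden-layer network of width $2K(t+1)$ has perfect recall on all queries with at most $t$ ones. On the hypercube index, with the Hamming balls ordered lexicographically by center, width $4d(t+1)$ suffices.
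\item[(b)] The task is $W$-realizable by a network whose width and weight $W$ are both $\poly(P,K,1/\gamma)$.
\end{enumerate}
\end{lemma}

The encoder in (a) outputs $v_j$ when the gold set is $G_j$. It is a step function of $\ip wq+b$, and each step costs two ReLUs. The steps may be very steep, so for (b) we approximate them using small moduli. Appendix~\ref{app:realize} has the proof.

\subsection{SQ-hardness}

\begin{theorem}\label{thm:main}
Fix any index and any gold profile with $K$ sets. Let $0<\tau\le\varepsilon\le1$ and $L=\ln\bigl(2KP(P+1)/\tau\bigr)$. Suppose a learner makes at most $T$ statistical queries of tolerance $\tau$ and, with probability at least $\delta$, outputs a retrieval rule with recall at least $\beta+\varepsilon$.
\begin{enumerate}
\item[(a)] If $\Q$ is $\Q_{\mathrm{all}}$ or $\Q_t$, and $L=o(V)$, then
\[
T+1\ \ge\ \delta\,\Bigl((1-o(1))\,\frac{\pi V}{eL}\Bigr)^{P/2}.
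\]
\item[(b)] If $\Q$ is any distribution of min-entropy at least $h>0$, then
\[
T+1\ \ge\ \delta\,e^{-2L}\Bigl(\frac{\pi h}{4eL}\Bigr)^{h/2}.
\]
\end{enumerate}
\end{theorem}

If $\tau>\varepsilon$, the theorem applies with $\tau$ replaced by $\varepsilon$, since more accurate answers are still valid. When $K$, $1/\tau$, $1/\varepsilon$ and $1/\delta$ are polynomial in $P$, we have $L=O(\log P)$. The bound is then $2^{(1/2-o(1))P\log_2P}$ for $\Q_{\mathrm{all}}$. It is $\Omega(t/\log P)^{P/2}$ for $\Q_t$ with $t=\omega(\log P)$, and $2^{\omega(h)}$ for every distribution with $h=\omega(\log P)$.

The proof rests on the observation that the angles of several queries are independent unless the queries satisfy an integer linear relation. We measure how common such relations are by the \emph{additive energy}
\[
\kappa_r(\Q)=\Pr\bigl[q^1+\dots+q^r=q^{r+1}+\dots+q^{2r}\bigr],
\]
where $q^1,\dots,q^{2r}\sim\Q$ are independent and the sums are taken in $\Z^P$. For uniform queries, the corresponding probability modulo $2$ is $2^{-P}$ for every $r$. Over the integers it keeps decreasing with $r$, and this is the source of our gain over parities.

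\medskip\noindent\textbf{SQ lower bound.}
The theorem follows from two lemmas.

\begin{lemma}\label{lem:barrier}
For every $\Q$ and every integer $r\ge1$, a learner as in Theorem~\ref{thm:main} satisfies
\[
\delta\le(T+1)\,(2Kr/\tau)^{2r}\,\kappa_r(\Q).
\]
\end{lemma}

\begin{lemma}\label{lem:energy}
(a) For $\Q_{\mathrm{all}}$ and $\Q_t$, if $rV/P\to\infty$, then
\[
\kappa_r(\Q)\le(P+1)^{2r}\Bigl((1+o(1))\frac{P}{4\pi rV}\Bigr)^{P/2}.
\]
(b) If $\Q$ has min-entropy at least $h$, then $\kappa_r(\Q)\le(\pi r)^{-h/2}$ for all $r\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $r=\lceil P/(4L)\rceil$. Since $L\ge1$, we have $r\le P$, and hence
\[
\bigl(2Kr(P+1)/\tau\bigr)^{2r}\le e^{2rL}\le e^{P/2+2L}.
\]
Also $4rV/P\ge V/L\to\infty$. The two lemmas give
\[
\delta\le(T+1)\,e^{2L}\Bigl((1+o(1))\frac{eL}{\pi V}\Bigr)^{P/2}.
\]
The factor $e^{2L}$ is $(1+o(1))^{P/2}$ because $L=o(P)$. For (b), take $r=\lceil h/(4L)\rceil\le P$. Then $(2Kr/\tau)^{2r}\le e^{h/2+2L}$ and $\kappa_r(\Q)\le(4L/(\pi h))^{h/2}$, and Lemma~\ref{lem:barrier} gives the claim.
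\end{proof}

Lemma~\ref{lem:energy} is proved in Appendix~\ref{app:energy}. To prove Lemma~\ref{lem:barrier}, let $\Null=\Q\times\mu$ be the distribution in which the gold set is independent of the query. Write $\Delta_\theta(\varphi)=\E_{D_\theta}[\varphi]-\E_{\Null}[\varphi]$. We show that a fixed statistic detects very few intents.

\begin{lemma}\label{lem:gap}
For every $\varphi$ with values in $[-1,1]$ and every integer $r\ge1$,
\[
\Pr_\theta\bigl[|\Delta_\theta(\varphi)|\ge\tau\bigr]\le(2Kr/\tau)^{2r}\kappa_r(\Q).
\]
\end{lemma}

\begin{proof}
For each $q$, define the $1$-periodic function $\psi_q(z)=\varphi(q,\Gamma(z))-\E_{G\sim\mu}[\varphi(q,G)]$. It has mean zero. For an integer $\ell\ne0$, the integral of $\chi(-\ell z)$ over any interval has modulus at most $1/(\pi|\ell|)$. Summing over the $K$ intervals gives $|\widehat\psi_q(\ell)|\le K/(\pi|\ell|)$.

We have $\Delta_{(w,b)}(\varphi)=\sum_q\Q(q)\psi_q(\ip wq+b)$. As a function of $b$, this has Fourier coefficients
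\[
F_\ell(w)=\sum_q\Q(q)\,\widehat\psi_q(\ell)\,\chi(\ell\ip wq),\qquad F_0=0.
\]
For $\ell\ne0$, expand $|F_\ell(w)|^{2r}$ as a sum over tuples $(q^1,\dots,q^{2r})$ and average over $w$. Only tuples with $q^1+\dots+q^r=q^{r+1}+\dots+q^{2r}$ survive. Therefore
\begin{equation}\label{eq:moment}
\E_w|F_\ell(w)|^{2r}\le\Bigl(\frac{K}{\pi|\ell|}\Bigr)^{2r}\kappa_r(\Q).
\end{equation}

Let $s=2r/(2r-1)\in(1,2]$ be the exponent conjugate to $2r$. For each $w$, the Hausdorff--Young inequality on the circle gives
\[
\bigl(\E_b|\Delta_{(w,b)}(\varphi)|^{2r}\bigr)^{s/(2r)}\le\sum_{\ell\ne0}|F_\ell(w)|^s.
\]
Take the $L^{2r/s}$ norm of both sides with respect to $w$. By the triangle inequality and \eqref{eq:moment},
\[
\bigl(\E_\theta|\Delta_\theta(\varphi)|^{2r}\bigr)^{s/(2r)}
\le\sum_{\ell\ne0}\bigl(\E_w|F_\ell(w)|^{2r}\bigr)^{s/(2r)}
\le\Bigl(\frac K\pi\Bigr)^s\kappa_r(\Q)^{s/(2r)}\sum_{\ell\ne0}|\ell|^{-s}.
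\]
The last sum is at most $2s/(s-1)=4r\le(4r)^s$. Hence $\E_\theta|\Delta_\theta(\varphi)|^{2r}\le(4Kr/\pi)^{2r}\kappa_r(\Q)$. Markov's inequality and $4/\pi\le2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We use the standard adversary. It answers $\E_{\Null}[\varphi]$ when $|\Delta_\theta(\varphi)|<\tau$, and gives the true expectation otherwise. Fix the learner's coins. If every answer is the null value, the learner asks fixed queries $\varphi_1,\dots,\varphi_T$ and outputs a fixed rule $R$. Put $\varphi_0(q,G)=\rec(R(q),G)$, so that $\E_{\Null}[\varphi_0]\le\beta$.

Suppose $|\Delta_\theta(\varphi_i)|<\tau$ for all $0\le i\le T$. Then under $\theta$ the learner receives only null answers and outputs $R$, whose recall is less than $\beta+\tau\le\beta+\varepsilon$. So success requires one of these $T+1$ gaps to be at least $\tau$. Apply Lemma~\ref{lem:gap} and a union bound, and average over the coins.
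\end{proof}

\subsection{A matching learner}

No family of tasks with encoders of polynomial weight gives a substantially larger bound at all inverse-polynomial tolerances.

\begin{theorem}\label{thm:upper}
Let $\Q$ be any distribution on the support of $\Q_{\mathrm{all}}$ or of $\Q_t$, with the corresponding values of $p$ and $V$. For $\varepsilon\in(0,1)$ and $W\ge1$, put $\tau_0=\varepsilon/(12Wn^2\sqrt d)$. Suppose $\tau\le\tau_0^2$ and $\ln(1/\tau)=o(V)$, and let $L'=\ln(\tau_0/\tau)$. There is a learner that makes
\[
\Bigl((1+o(1))\,\frac{\pi V}{eL'}\Bigr)^{P/2}
\]
statistical queries of tolerance $\tau$ and, on every $W$-realizable task over the given index, outputs a single-vector encoder with recall at least $1-\varepsilon$ with probability at least $1-\tau$.
\end{theorem}

Suppose $n,d,K,W,1/\gamma$ and $1/\varepsilon$ are polynomial in $P$, with $W$ large enough for Lemma~\ref{lem:realize}(b). Then $L$ and $L'$ are both $\ln(1/\tau)\pm O(\log P)$. For $\tau=P^{-C}$ with $C$ a large enough constant and $V=\omega(\log P)$, the two theorems give $\Theta(V/\log P)^{P/2}$. If $\ln(1/\tau)$ is both $\omega(\log P)$ and $o(V)$, they give
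\[
\Bigl((1+o(1))\,\frac{\pi V}{e\ln(1/\tau)}\Bigr)^{P/2}.
\]
To this precision, barely beating the baseline costs as much as retrieving almost perfectly. Applying Theorem~\ref{thm:upper} to a subcube of dimension $h$ shows that Theorem~\ref{thm:main}(b) is sharp in the same sense.

The learner searches at random for a frequency that correlates with the gradient of a ranking loss. The next lemma, proved in Appendix~\ref{app:peak}, says that one strong frequency is surrounded by many detectable ones.

\begin{lemma}\label{lem:peak}
In the setting of Theorem~\ref{thm:upper}, there is $\lambda=\bigl((1-o(1))\,eL'/(\pi V)\bigr)^{P/2}$ with the following property. Let $f:\{0,1\}^P\to[-1,1]$ and $F(\omega)=\E_{q\sim\Q}[f(q)\chi(\ip\omega q)]$. If $\max_\omega|F(\omega)|\ge6\tau_0$, then $|F(\omega)|\ge5\tau$ on a subset of $[0,1)^P$ of volume at least $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
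Put $y_{ij}=(x_i-x_j)/2$, and let $\operatorname{avg}$ denote the average over pairs $i\in G$, $j\notin G$. For an encoder $E$, define
\[
\Phi(E)=\E_{(q,G)}\Bigl[\operatorname{avg}\,\ln\bigl(1+e^{-\ip{E(q)}{y_{ij}}}\bigr)\Bigr],
\qquad
g(q,G)=\operatorname{avg}\,\frac{y_{ij}}{1+e^{\ip{E(q)}{y_{ij}}}}.
\]
Each coordinate $g_c$ of $g$ lies in $[-1,1]$.

\emph{The algorithm.} Start from $E=0$. In each round, draw $\lceil3\ln(1/\tau)/\lambda\rceil$ independent uniform frequencies $\omega\in[0,1)^P$. For each of them, query $g_c(q,G)\psi(q)$ for every $c\in[d]$ and for both $\psi(q)=\cos(2\pi\ip\omega q)$ and $\psi(q)=\sin(2\pi\ip\omega q)$. If some answer has magnitude at least $2\tau$, pick one such answer and add $\pm4\tau\psi$ to coordinate $c$ of $E$, using the sign of the answer. Otherwise stop and output $E$.

\emph{The number of queries.} The chosen expectation has the sign of the answer and magnitude at least $\tau$. The function $\ln(1+e^{-u})$ has derivative $-1/(1+e^u)$ and second derivative at most $1/4$. So an update lowers $\Phi$ by at least $4\tau^2-(4\tau)^2/8=2\tau^2$. Since $\Phi\ge0$ and $\Phi(0)=\ln2$, there are at most $\tau^{-2}$ rounds. As $d\le1/\tau$, the number of queries is $\tau^{-O(1)}/\lambda$. This is the stated bound, because $\ln(1/\tau)=o(P)$.

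\emph{Correctness.} Suppose the current $E$ has recall below $1-\varepsilon$. Then with probability at least $\varepsilon$, one of the at most $n^2/4$ pairs has $\ip{E(q)}{y_{ij}}\le0$. For that pair the denominator in $g$ is at most $2$. The realizing network $E^*$ has $\ip{E^*(q)}{y_{ij}}\ge1/2$ for all pairs. Hence
\begin{equation}\label{eq:corr}
\E_q\bigl[\ip{E^*(q)}{g(q,G(q))}\bigr]\ge\varepsilon/n^2.
\end{equation}

The triangle wave $\Lambda(u)=1-\frac8{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}\cos(\pi ju/2)$ equals $|u|$ on $[-2,2]$. On $[-1,1]$ we have $\sigma(u)=(\Lambda(u)+\Lambda(u+1)-1)/2$, a Fourier series whose coefficients have absolute sum at most $2$. Rescale each unit of $E^*$ so that $\|a_j\|_1+|b_j|=1$, and substitute this series. We obtain
\[
E^*(q)=\sum_\nu c_\nu\,\chi(\ip{\omega_\nu}{q}),\qquad c_\nu\in\mathbb C^d,\quad\sum_\nu\|c_\nu\|_1\le2W\sqrt d.
\]
By \eqref{eq:corr}, some coordinate $c$ and frequency $\omega$ satisfy
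\[
\bigl|\E_q[g_c(q,G(q))\chi(\ip\omega q)]\bigr|\ge\frac{\varepsilon}{2Wn^2\sqrt d}=6\tau_0.
\]
By Lemma~\ref{lem:peak}, except with probability $\tau^3$, the round draws a frequency at which this modulus is at least $5\tau$. The real or imaginary part then exceeds $3\tau$ in magnitude, so the algorithm does not stop. A union bound over the rounds completes the proof.
\end{proof}

\section{Beyond Statistical Queries}\label{sec:lwe}

We now give the learner individual samples from $D_\theta$. Here a learner runs in randomized polynomial time and may output any retrieval rule that can be evaluated in polynomial time.

\subsection{Assumption and query sources}

An LWE sample with dimension $N$, modulus $M$ and noise rate $\alpha$ is a pair $(a,\ \ip as/M+\eta\bmod1)$. The secret $s\in\Z_M^N$ is uniform and shared by all samples. The vector $a\in\Z_M^N$ is uniform, and $\eta$ has density $\alpha^{-1}e^{-\pi\eta^2/\alpha^2}$.

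\begin{assumption}[LWE]\label{ass:lwe}
Fix any integer $c\ge1$. Let $\alpha=N^{-c}$, and let $M$ be the least prime that is at least $N^{c+1}$. No randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform samples in $\Z_M^N\times[0,1)$ with inverse-polynomial advantage for all large $N$.
\end{assumption}

If the assumption fails for some $c$, then the worst-case lattice problems GapSVP and SIVP can be approximated within $\widetilde O(N^{c+1})$ in quantum polynomial time \citep{regev,prs}.

\begin{definition}\label{def:source}
A family of query distributions is a \emph{sequential source} if, up to negligible total variation distance, it is generated in polynomial time as follows. The coordinates are split into at least $P^\nu$ fixed blocks, for a constant $\nu>0$. An initial state is sampled. Step $j$ uses the current state and fresh randomness to produce block $j$ and a new state. From every reachable state, the next block has min-entropy at least $h$, where $h=\omega(\log P)$.
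\end{definition}

The distribution $\Q_{\mathrm{all}}$ is a sequential source, with about $\sqrt P$ blocks. So is the output of any efficient autoregressive language model that writes $P^{\Omega(1)}$ segments of fixed lengths, each with superlogarithmic min-entropy given the preceding text. The segments may otherwise depend on one another arbitrarily, and the state may hold hidden variables such as a topic.

\subsection{Hardness for all efficient learners}

\begin{theorem}\label{thm:lwe}
Let $\Q$ be any sequential source. Take any index and any gold profile whose sets and rational probabilities can be listed in time $\poly(P)$. Let $\varepsilon$ and $\delta$ be inverse polynomials. Under Assumption~\ref{ass:lwe}, no polynomial-time learner given independent samples from $D_\theta$ achieves recall at least $\beta+\varepsilon$ with probability at least $\delta$ for all large $P$.
\end{theorem}

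The plan is to hide each LWE vector $a$ in an ordinary-looking query, so that $a$ is an affine function of the query modulo $M$. Write $q^{(j)}$ for block $j$, and let $N$ be at most the number of blocks. Define a random map $H:\{0,1\}^P\to\Z_M^N$ by
\[
H_j(q)=\ip{c_j}{q^{(j)}}+c_j'\bmod M,
\]
with all coefficients independent and uniform in $\Z_M$.

\begin{lemma}\label{lem:embed}
For every integer $J\ge1$, there is a sampler that takes $H$ and $a\in\Z_M^N$, runs in time $\poly(P,J,\log M)$, and outputs a query $\tilde q$ with the following property. For uniform $a$ and $q\sim\Q$, the total variation distance between $(a,\tilde q)$ and $(H(q),q)$, averaged over $H$, is at most $N\bigl(\sqrt{M2^{-h}}+M/J\bigr)$ plus a negligible term.
\end{lemma}

\begin{proof}
At a negligible cost, assume that $\Q$ is exactly the output of the generator. At step $j\le N$, the sampler repeats the generator's step from the current state until the block hashes to $a_j$. After $J$ failures it keeps the last attempt. Later blocks are generated normally.

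Fix $H$ and a state, and let $\rho(y)$ be the probability that the next block hashes to $y\in\Z_M$. With probability $M^{-1}(1-(1-\rho(y))^J)$, the sampler has target $y$ and hits it. In that event its block and new state have the generator's conditional law given hash value $y$. So the distance between one step of the two processes is at most
\[
\sum_y\Bigl(\rho(y)-\frac{1-(1-\rho(y))^J}{M}\Bigr)_+
\le\sum_y\Bigl(\bigl|\rho(y)-\tfrac1M\bigr|+\rho(y)(1-\rho(y))^J\Bigr)
\le\sum_y\bigl|\rho(y)-\tfrac1M\bigr|+\frac MJ.
\]
Distinct binary blocks differ by $\pm1$ in some coordinate, so their hashes collide with probability $1/M$. As in the leftover hash lemma, it follows that $\E_H\sum_y(\rho(y)-1/M)^2\le2^{-h}$. By Cauchy--Schwarz, $\E_H\sum_y|\rho(y)-1/M|\le\sqrt{M2^{-h}}$.

Couple the two processes step by step. The probability that they first disagree at step $j$ is at most the expected one-step distance at the state of the unmodified generator. That state is independent of $H$. Summing over $j\le N$ proves the lemma.
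\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Suppose such a learner exists and uses at most $m_1$ samples. We may assume that on every input it respects its time bound and returns a valid rule. Given the LWE dimension $N$, set $P=\lceil N^{1/\nu}\rceil$, $m_2=\lceil2\varepsilon^{-2}\ln(8/\delta)\rceil$ and $m=m_1+m_2$. Choose the constant $c$ so that $mK\alpha\le\delta/8$, and put $J=\lceil16mNM/\delta\rceil$. All these quantities are polynomial in $N$.

The distinguisher receives $(a_i,y_i)$ for $i\le m$. It draws $H$ and a uniform $(u,u_0)\in[0,1)^{P+1}$. It obtains a query $q^i$ from each $a_i$ using Lemma~\ref{lem:embed}, and labels it with $\Gamma(\zeta_i)$, where
\[
\zeta_i=y_i+\ip u{q^i}+u_0\bmod1.
\]
It trains the learner on the first $m_1$ pairs. It accepts if the average recall on the other $m_2$ pairs is at least $\beta+\varepsilon/2$. The value $\beta$ is computed from the $k$ documents most likely to be gold.

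\emph{Uniform input.} The labels are independent draws from $\mu$, independent of all queries. Condition on the queries and the learned rule. The test recalls are then independent, lie in $[0,1]$ and have means at most $\beta$. By Hoeffding's inequality, the acceptance probability is at most $e^{-m_2\varepsilon^2/2}\le\delta/8$.

\emph{LWE input.} Replace the pairs $(a_i,q^i)$ by $(H(q^i),q^i)$ with independent $q^i\sim\Q$. Since $2^{-h}$ is negligible, Lemma~\ref{lem:embed} shows that this changes the acceptance probability by at most $\delta/8$ for large $N$. Modulo $1$, the map
\[
q\mapsto\ip{H(q)}{s}/M+\ip uq+u_0
\]
equals $\ip wq+b$ for an intent $\theta=(w,b)$. The uniform shift $(u,u_0)$ makes $\theta$ uniform and independent of the queries and the noise. We now have $\zeta_i=\ip w{q^i}+b+\eta_i\bmod1$.

The label $\Gamma(\zeta_i)$ differs from $G_\theta(q^i)$ only if $\eta_i$ moves an independent uniform point across one of $K$ endpoints. This has probability at most $K\,\E|\eta_i|\le K\alpha$. Removing the noise from all labels therefore costs at most another $\delta/8$. What remains is a sample from $D_\theta$ for uniform $\theta$. The learner's guarantee and Hoeffding's inequality give acceptance probability at least $\delta-\delta/8$ on that sample. So the distinguisher accepts LWE input with probability at least $5\delta/8$.

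Its advantage is at least $\delta/2$. Finally, truncating $y_i$, $u$ and $u_0$ to $P$ bits moves each uniformly distributed $\zeta_i$ by at most $(P+2)2^{-P}$. This changes a label with negligible probability. The truncated distinguisher runs in polynomial time and contradicts Assumption~\ref{ass:lwe}.
\end{proof}

The modulus and noise rate in this reduction depend on the learner. The tasks, and the networks of Lemma~\ref{lem:realize} that solve them, do not.

\section{Conclusion}

Perfect recall by a small encoder is compatible with hardness of learning on any index and under any sufficiently unpredictable query distribution. For uniform queries and encoders of polynomial weight, the SQ cost is $2^{(1/2+o(1))P\log_2P}$, and the same cost governs weak and near-perfect retrieval. Under LWE, access to individual samples does not make the problem tractable for sequential sources. Guarantees for training query encoders therefore need assumptions about relevance beyond its realizability by a small network. Appendix~\ref{app:limits} lists what remains open.

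\appendix

\section{Limitations}\label{app:limits}

\noindent\textbf{SQ results.}
The assignment of gold sets to queries is still artificial, and we make no claim about what causes the gaps observed on benchmarks. On a general index our encoder has polynomial size when the profile has polynomially many sets. The narrow networks of Lemma~\ref{lem:realize}(a) may have large weights, while those of part (b) are wider. Theorem~\ref{thm:upper} needs a tolerance that is small relative to the weight. It leaves open whether exponential weights permit a larger lower bound.

\medskip\noindent\textbf{Hardness from samples.}
Theorem~\ref{thm:lwe} is conditional and excludes only polynomial time. We do not know whether it extends from sequential sources to all distributions of high min-entropy.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Perfect realizability}\label{app:realize}

We need a known fact about threshold functions \citep{ghr}. We prove it in the form used here, following ideas of \citet{hofmeister} and \citet{hp}.

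\begin{lemma}\label{lem:threshold}
For $\xi\in(0,1)$, the indicator of any halfspace can be approximated within $\xi$ at every point of $\{0,1\}^P$ by a one-hidden-layer network of width and weight $\poly(P,1/\xi)$.
\end{lemma}

\begin{proof}
Set $q_0=1$. By \citet{muroga}, on the cube the indicator can be written as $\one\{\sum_{i=0}^PA_iq_i\ge0\}$ with integers $|A_i|<2^B$ and $B=O(P\log P)$. Define the integer affine forms
\[
S_l=\sum_{i=0}^P\lfloor A_i/2^l\rfloor q_i,\qquad R_l=S_l-2S_{l+1}\in\{0,\dots,P+1\}.
\]
Then $S_{l+1}\ge0$ implies $S_l\ge0$, and $S_B\le0$ always. Hence
\[
\one\{S_0\ge0\}=\one\{S_B=0\}+\sum_{l=0}^{B-1}\one\{S_l\ge0>S_{l+1}\}.
\]
The event $S_l\ge0>S_{l+1}$ is the disjoint union of the events $\{S_{l+1}=u,\ R_l=v\}$ over the $O(P^2)$ integer pairs with $u<0$, $0\le v\le P+1$ and $2u+v\ge0$. Since $|R_l-v|\le P+1$, each of these events is equivalent to the single equation $(P+2)(S_{l+1}-u)+R_l-v=0$. So the indicator is a sum of $D=\poly(P)$ terms $\one\{Y(q)=0\}$. Each $Y$ is an integer affine form with $|Y(q)|\le2^{B'}$, where $B'=\poly(P)$.

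Replace each term by the average of $\one\{Y(q)\equiv0\bmod\ell\}$ over the first $\lceil DB'/\xi\rceil$ primes $\ell$. These primes are at most $\poly(P,1/\xi)$. A nonzero $Y(q)$ has at most $B'$ prime divisors, so the total error is at most $\xi$.

Let $Y'$ be $Y$ with its coefficients reduced to $\{0,\dots,\ell-1\}$. The test modulo $\ell$ is the sum of $\one\{Y'=y\}$ over the multiples $y$ of $\ell$ in $[0,(P+1)\ell]$. On integers, $\one\{Y'=y\}=\sigma(Y'-y+1)-2\sigma(Y'-y)+\sigma(Y'-y-1)$. The resulting width and weight are polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
(a) If $q$ has at most $t$ ones, then $S(q)=\ip wq+b$ lies in $[0,t+1)$. The encoder that outputs $v_j$ when $G_\theta(q)=G_j$ has perfect recall. It is a step function of $S(q)$, so it can be written as
\begin{equation}\label{eq:steps}
E(q)=\sum_{i=0}^t\sum_{j=1}^Ku_{ij}\,\one\{S(q)\ge i+z_j\},\qquad\|u_{ij}\|_2\le2.
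\end{equation}
There are finitely many queries. Hence for large enough $C$, each indicator satisfies
\[
\one\{S(q)\ge z\}=\sigma\bigl(C(S(q)-z)+1\bigr)-\sigma\bigl(C(S(q)-z)\bigr)
\]
on all of them. This gives width $2K(t+1)$.

On the hypercube, $v_j$ is the center of the ball $G_j$, and its signs are given by the first $d$ binary digits of $S(q)\bmod1$. Digit $i$ is the first digit of $\ip{w'}q+b'\bmod1$, where $(w',b')=2^{i-1}(w,b)\bmod1$. Each output coordinate is therefore an instance of \eqref{eq:steps} with $K=2$, and the total width is $4d(t+1)$.

(b) Take $t=P$ in \eqref{eq:steps}. Approximate each indicator within $\gamma/(8K(P+1))$ using Lemma~\ref{lem:threshold}. The output moves by at most $\gamma/4$ in norm, so every gold document still leads every other document by at least $\gamma/2$. Multiply the output by $2/\gamma$.
\end{proof}

\subsection{Additive energy}\label{app:energy}

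\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For $f:\{0,1\}^P\to[0,\infty)$, let $\widehat f(w)=\sum_qf(q)\chi(\ip wq)$ and $\mathcal E(f)=\int_{[0,1)^P}|\widehat f(w)|^{2r}\,dw$. Expanding the power shows that $\mathcal E(\Q)=\kappa_r(\Q)$.

(a) Let $\mathcal B_p$ have independent Bernoulli$(p)$ coordinates. Then $\Q_{\mathrm{all}}=\mathcal B_{1/2}$. For $p=t/P$, the most likely number of ones under $\mathcal B_p$ is $t$, so this number has probability at least $1/(P+1)$. In both cases $\Q\le(P+1)\mathcal B_p$ pointwise, and thus $\kappa_r(\Q)\le(P+1)^{2r}\kappa_r(\mathcal B_p)$.

We have $|1-p+p\chi(x)|^2=1-4p(1-p)\sin^2(\pi x)$. With $A=4rV/P$, independence gives
\[
\kappa_r(\mathcal B_p)^{1/P}\le\int_{-1/2}^{1/2}e^{-A\sin^2(\pi x)}\,dx=\frac{1+o(1)}{\sqrt{\pi A}}.
\]
For the last step, substitute $x=y/\sqrt A$ and use dominated convergence with $|\sin(\pi x)|\ge2|x|$.

(b) Put $\rho=\log_2\binom{2r}r$. Theorem 1 of \citet{kovac} states that for all $A_0,A_1\ge0$,
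\begin{equation}\label{eq:kovac}
\sum_{j=0}^r\binom rj^2A_0^{\rho(r-j)/r}A_1^{\rho j/r}\le(A_0+A_1)^\rho.
\end{equation}
We recall the induction, as in \citet{dedios}, that turns this into
\begin{equation}\label{eq:cube}
\mathcal E(f)\le\Bigl(\sum_qf(q)^{2r/\rho}\Bigr)^\rho.
\end{equation}
For $P=0$ the two sides are equal. For $P\ge1$, let $f_0,f_1$ be the restrictions obtained by fixing the last bit, and let $A_i=\sum_qf_i(q)^{2r/\rho}$. Apply Parseval's identity in $x$ to $(\widehat f_0+\chi(x)\widehat f_1)^r$, and then H\"older's inequality:
\[
\mathcal E(f)=\sum_{j=0}^r\binom rj^2\int|\widehat f_0|^{2(r-j)}|\widehat f_1|^{2j}
\le\sum_{j=0}^r\binom rj^2\mathcal E(f_0)^{(r-j)/r}\,\mathcal E(f_1)^{j/r}.
\]
By induction $\mathcal E(f_i)\le A_i^\rho$, so \eqref{eq:kovac} gives \eqref{eq:cube}.

Since $\rho\le2r$, the entropy assumption implies $\sum_q\Q(q)^{2r/\rho}\le2^{-h(2r/\rho-1)}$. Therefore
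\[
\kappa_r(\Q)\le2^{-h(2r-\rho)}=\Bigl(4^{-r}\binom{2r}r\Bigr)^h\le(\pi r)^{-h/2}.\qedhere
\]
\end{proof}

\subsection{Detectable frequencies}\label{app:peak}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Fix a constant $\xi>0$. Let $Z$ be a standard Gaussian conditioned on $[-B,B]$. Choose the constant $B$ so large that the differential entropy $S$ of $Z$ is at least $\frac12\ln(2\pi e)-\xi$. Write $\phi$ for the density of $Z$ and $v<1$ for its variance. Put
\[
s^2=\frac{L'}{2\pi^2V}=o(1),\qquad u=s(Z_1,\dots,Z_P),
\]
where the $Z_i$ are independent copies of $Z$.

By symmetry of $Z$, every $q$ in the support of $\Q$ satisfies
\[
\E_u\Bigl[\chi\Bigl(\sum_iu_i(q_i-p)\Bigr)\Bigr]=\prod_{i=1}^P\E\bigl[\cos(2\pi s(q_i-p)Z)\bigr].
\]
The multiset of values $|q_i-p|$ is the same for all these queries, so the product is a number $C$ that does not depend on $q$. We have $\cos y\ge1-y^2/2$ for all $y$, and $1-vy\ge e^{-y}$ for small $y\ge0$. For large $P$, this gives $C\ge e^{-2\pi^2s^2V}=e^{-L'}=\tau/\tau_0$.

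Let $\omega$ maximize $|F|$. Exchanging expectations shows that
\[
\E_u\Bigl[F(\omega+u)\,\chi\Bigl(-p\sum_iu_i\Bigr)\Bigr]=C\,F(\omega),
\]
so $\E_u|F(\omega+u)|\ge6\tau$. Since $|F|\le1$, the event $|F(\omega+u)|\ge5\tau$ has probability at least $\tau$.

It remains to convert probability into volume. The function $\ln\phi$ is bounded on $[-B,B]$, and $\E\ln\phi(Z)=-S$. By Hoeffding's inequality, $\sum_i\ln\phi(Z_i)\le-P(S-\xi)$ except with probability $e^{-\Omega(P)}$. This is at most $\tau/2$ for large $P$, since $\ln(1/\tau)=o(P)$. So there is a set $U$ of probability at least $\tau/2$ on which $|F(\omega+u)|\ge5\tau$ and the density of $u$ is at most $(se^{S-\xi})^{-P}$. Consequently
\[
\operatorname{vol}(U)\ge\frac\tau2\,(se^{S-\xi})^P\ge\frac\tau2\Bigl(e^{-4\xi}\,\frac{eL'}{\pi V}\Bigr)^{P/2}.
\]
For large $P$ we have $U\subset[-sB,sB]^P\subset(-1/2,1/2)^P$. Reducing $\omega+U$ modulo $1$ then preserves both its volume and the values of $F$. The factor $\tau/2$ is $(1-o(1))^{P/2}$, the constant $\xi$ is arbitrary, and none of the estimates depends on $f$ or $\Q$. The lemma follows.
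\end{proof}

\end{document}
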